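# Wild refitting for monotone black boxes and dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wild refitting bounds the optimism of a predictor by running the training method again on randomly perturbed responses. Its known guarantees concern constrained risk minimizers and independent noise, and they involve an unknown radius and an unobservable pilot error. We show that no objective function is needed: it is enough that the map from responses to fitted values be monotone. This covers least squares with any penalty, convex or not, as well as denoisers that solve no optimization problem. Under independent symmetric noise, one refit with biased random signs and held-out residuals gives a high-probability bound with no radius and no pilot error. Its leading constant is one and cannot be reduced. Under local non-expansiveness, two refits give a bound for dependent, asymmetric and heteroskedastic noise. The first result rests on a transportation argument, and the second on an approximate Jensen inequality for monotone maps.

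## 1 Introduction

Suppose that a method $\mathcal M$ turns noisy responses $y=f^*+w\in\mathbb R^n$ into fitted values $\hat f=\mathcal M(y)$. The training error understates the prediction error, because $\hat f$ is correlated with the noise. The correction is governed by the *optimism* $\frac1n\sum_i w_i(\hat f_i-f_i^*)$. We seek an upper confidence bound for this random quantity, using one dataset and very few calls to $\mathcal M$.

### 1.1 Methods for risk estimation

For Gaussian noise of known variance, Stein's formula and covariance penalties estimate the mean of the optimism [Ste81, Efr04], and second-order Stein identities control the fluctuations of such estimates [BZ21]. Versions that only perturb the responses and refit appear in [Bre92, Ye98, OLT21]. When the noise law is unknown, one can instead multiply residuals by random weights. This is the idea of the wild bootstrap [Wu86, Mam93], and of the sign-perturbed confidence regions for linear models in [CCW15].

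Wainwright [Wai25] showed that a single refit of this kind can give a non-asymptotic bound. His main theorem treats least squares over a compact set, with independent symmetric noise. Write $f^\dagger=\mathcal M(f^*)$ for the noiseless fit and $\|\cdot\|_n$ for the empirical norm. Suppose that $r\ge\|\hat f-f^\dagger\|_n$, and that the wild noise is scaled so that the refit moves by exactly $2r$. Then, with probability at least $1-4e^{-t^2}$,

$$
\text{optimism}\le\text{wild optimism}+A_n(\tilde f)+\big\{3r+\|f^\dagger-f^*\|_n\big\}\frac{2\|w\|_\infty t}{\sqrt n}.\tag{1}
$$

The pilot error $A_n(\tilde f)$ is the supremum of a process driven by $\tilde f-f^*$, where $\tilde f$ is the pilot estimate used to form residuals.

Hu and Simchi-Levi extended this bound to Bregman losses [HS25a], to convex losses with independent asymmetric noise [HS25b], and to random design [HS26]. A radius and a pilot error appear in each extension. In [HS25b], the pilot error is bounded by a multiple of the wild optimism, assuming bounded loss derivatives, a lower bound on their variance, and a bound on the error of the pilot. That paper lists penalized estimators as an open problem, and [Wai25] also defers them.

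The proof of (1) uses the refit to evaluate a supremum over a function class. This step has no counterpart for a method that optimizes nothing, such as a feed-forward denoiser.

### 1.2 Contributions

We replace optimality of the fit by monotonicity of $\mathcal M$, and obtain the following results.

**(a)** Under the noise condition of [Wai25], one refit bounds the optimism of every monotone method (Theorem 1). There is no radius to supply and no noise scale to search for. There is also no pilot error, however inaccurate the pilot, provided that it is fitted without the responses that are perturbed.

**(b)** Under the non-expansiveness condition of [Wai25], the same refit bounds the estimation error, with a remainder of order $t^2/n$ for bounded noise and residuals (Corollary 1).

**(c)** The leading constant is the best possible for our statistic (Proposition 1). The statistic is in turn bounded by the optimism at a higher noise level, plus a term that counts only pilot errors large relative to the noise (Theorem 2).

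**(d)** Independence and symmetry of the noise can both be dropped (Theorem 3). For Gaussian noise with unknown covariance, the procedure needs only a bound on the condition number of the correlation matrix.

Several ingredients are borrowed. Our coupling lemma is a version of Marton's conditional transportation inequality [Mar96, Sam00], and Theorem 3 uses Talagrand's comparison theorem [Tal14]. Pilots that do not see the response they predict are familiar from cross-validation and self-supervised denoising [BR19]. We also recall Gaussian multipliers and Anderson's inequality being used by Ni and Huo to refit kernel ridge regression. We cannot supply a verified reference, and claim no novelty for that device.

**Organization.** Section 2 describes the setting and the procedure. Section 3 states the guarantees, Section 4 proves them, and Section 5 discusses their limits.

## 2 Problem set-up

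### 2.1 Fixed design prediction

The covariates are fixed, so we identify a function with its vector of values at the design points. A method is a Borel map $\mathcal M:\mathbb R^n\to\mathbb R^n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and set $\langle u,v\rangle_n=\langle u,v\rangle/n$ and $\|u\|_n=\|u\|/\sqrt n$. The product $u\circ v$, the minimum $u\wedge v$, the absolute value $|u|$ and the positive part $u_+$ act coordinatewise. A random vector $Z$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{\langle u,Z\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

### 2.2 Excess risk and optimism

For a deterministic reference vector $g$, define

$$\mathrm{Opt}_g:=\langle w,\hat f-g\rangle_n .$$

The choice $g=f^*$ gives the optimism in (1). It determines the excess risk through the identity

$$
\|\hat f-f^*\|_n^2=\widehat{\mathcal E}_n+2\,\mathrm{Opt}_{f^*},\qquad \widehat{\mathcal E}_n:=\|y-\hat f\|_n^2-\|y-f^*\|_n^2.\tag{2}
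$$

The term $\widehat{\mathcal E}_n$ is at most the training error. It is non-positive for least squares over a set containing $f^*$. The choice $g=f^\dagger$ will be used to control the estimation error $\|\hat f-f^\dagger\|_n$.

### 2.3 Tilted wild refitting

> **Tilted wild refitting**
>
> **Inputs:** the method $\mathcal M$, the responses $y$, the fit $\hat f=\mathcal M(y)$, a scale $\rho>1$ and a fraction $\pi\in(0,1]$.
>
> (i) Place each index in a set $I$ independently with probability $\pi$. Compute any pilot $\tilde f$ without using $(y_i)_{i\in I}$. Set $\tilde w_i=y_i-\tilde f_i$ for $i\in I$, and $\tilde w_i=0$ otherwise.
>
> (ii) Draw independent signs $\varepsilon_i\in\{-1,1\}$ with $\mathbb E\varepsilon_i=1/\rho$, and form
> $$y^\diamond_i=y_i+(\rho\varepsilon_i-1)\tilde w_i.\tag{3}$$
>
> (iii) Compute the refit $f^\diamond=\mathcal M(y^\diamond)$.
>
> **Output:** the tilted wild optimism
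> $$\widetilde{\mathrm{Opt}}:=\frac{\langle y^\diamond-y,\ f^\diamond-\hat f\rangle_n}{\pi(\rho-1)}.\tag{4}$$

The predictor being assessed is trained on all the data; only the pilot is restricted. For example, one can impute the responses in $I$ from the others and call $\mathcal M$ once. If a pilot independent of $y$ is available, one takes $\pi=1$.

For $i\in I$, equation (3) reads $y_i^\diamond=\tilde f_i+\rho\varepsilon_i\tilde w_i$. This is the usual wild response, with a biased coin in place of a fair one. To see the purpose of the bias, put $d=f^*-\tilde f$ and write

$$y_i^\diamond=f_i^*+\rho\varepsilon_iw_i+(\rho\varepsilon_i-1)d_i.$$

For symmetric noise, $\varepsilon_iw_i$ has the law of $w_i$ and is independent of $\varepsilon_i$. The refit therefore sees the true signal, a dilated copy of the true noise, and an independent centered perturbation. An inaccurate pilot only adds noise.

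### 2.4 A simple illustration: linear smoothers

Let $\mathcal M(y)=\mathbf Sy$ with $\mathbf S+\mathbf S^\top\succeq0$, and let the noise be independent and centered, with finite variances. Since $\rho\varepsilon_i-1$ has mean zero and variance $\rho^2-1$,

$$
\mathbb E\,\mathrm{Opt}_{g}=\frac1n\sum_i\mathbf S_{ii}\,\mathbb Ew_i^2,\qquad
\mathbb E\,\widetilde{\mathrm{Opt}}=\frac{\rho+1}n\sum_i\mathbf S_{ii}\big\{\mathbb Ew_i^2+\mathbb E[d_i^2\mid i\in I]\big\}.\tag{5}
$$

With an accurate pilot and $\rho$ near one, the statistic is conservative by a factor close to two. For projection onto a large subspace, the doubled radius in (1) costs the same factor, even when the exact radius is known.

## 3 Analysis and non-asymptotic guarantees

### 3.1 Assumptions

**Monotonicity.** Our structural assumption is

$$\langle u-v,\ \mathcal M(u)-\mathcal M(v)\rangle\ge0\qquad\text{for all }u,v\in\mathbb R^n.\tag{M}$$

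It holds for any selection $\mathcal M(u)\in\arg\min_{f\in\mathcal F}\{\|u-f\|_n^2+\mathcal P(f)\}$, whatever the class $\mathcal F$ and the penalty $\mathcal P$. To see this, compare the two minimizers in each of the two objectives and add the inequalities. Thus (M) includes every estimator covered by (1), and all Lagrangian forms.

The condition also holds when $u\mapsto u-\mathcal M(u)$ is $1$-Lipschitz. Neural denoisers are trained toward this property in [Ryu19, PRTW21]. Such maps need not be penalized estimators, since a smooth penalized estimator has a symmetric Jacobian.

**Firm non-expansiveness at $f^*$.** Corollary 1(a) and Theorem 3 also use the stability condition of [Wai25]:

$$\|\mathcal M(f^*+u)-f^\dagger\|^2\le\langle u,\ \mathcal M(f^*+u)-f^\dagger\rangle\qquad\text{for all }u.\tag{F}$$

**Noise condition.** Until Section 3.5 we assume, as in [Wai25], that

$$w_1,\dots,w_n\text{ are independent and symmetrically distributed.}\tag{S}$$

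### 3.2 Bounding the true optimism

> **Theorem 1 (Tilted wild optimism bound).** Assume (M) and (S). Fix $g\in\mathbb R^n$, $\rho>1$, $\pi\in(0,1]$ and $t,\eta>0$. With probability at least $1-2e^{-t^2}$,
> $$\mathrm{Opt}_g\le\widetilde{\mathrm{Opt}}+\eta\big\{\|\hat f-g\|_n^2+\|f^\diamond-\hat f\|_n^2\big\}+\frac{H_n^2(t)}\eta,\tag{6}$$
> where
> $$H_n(t):=\frac{\rho}{\pi(\rho-1)}\big\{10\|w\|_\infty+2\|\tilde w\|_\infty\big\}\frac t{\sqrt n}.$$

See Section 4.1 for the proof. The theorem requires no continuity of $\mathcal M$ and no moments of the noise.

**The deviation terms.** Let $r$ and $h$ be deterministic, and take $\eta=h/r$. Whenever both norms in (6) are at most $r$ and $H_n(t)\le h$, the last two terms total at most $3rh$. This has the form of the deviation term in (1). The advantage of (6) is that its unknown norm can be moved to the left side, as in Corollary 1.

As in (1), a numerical bound requires an upper bound on $\|w\|_\infty$. This cannot be avoided. Let $\mathcal M$ be the identity, let $f_i^*=\tau$ and $w_i=\pm\tau$ for $i\le k$, and let all other coordinates vanish. With probability $2^{-k}$ we observe $y=0$, just as in a noiseless problem, although the optimism is $k\tau^2/n$.

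**The pilot.** Some restriction on the pilot is needed if there is to be no pilot error. When $\mathcal M$ is the identity and $\tilde f=\hat f$, every residual is zero.

### 3.3 Bounding the estimation error and the excess risk

Put $U:=\widetilde{\mathrm{Opt}}+\eta\|f^\diamond-\hat f\|_n^2+H_n^2(t)/\eta$. Its only unobserved ingredient is $\|w\|_\infty$.

> **Corollary 1.** Under (M) and (S), each of the following holds with probability at least $1-2e^{-t^2}$.
>
> (a) If (F) holds and $\eta<1$, then $\|\hat f-f^\dagger\|_n^2\le\mathrm{Opt}_{f^\dagger}\le U/(1-\eta)$.
>
> (b) If $\eta<1/2$, then $\|\hat f-f^*\|_n^2\le(\widehat{\mathcal E}_n+2U)/(1-2\eta)$.

For (a), take $g=f^\dagger$ in (6) and use (F) with $u=w$. For (b), take $g=f^*$ and use (2). Part (a) replaces the implicit inequality for the estimation error in [Wai25, Theorem 2] by an explicit bound.

### 3.4 Tightness

Equation (5) might suggest dividing the statistic by $\rho+1$. No reduction is valid in general, even for convex constraints.

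> **Proposition 1.** Fix $\rho>1$ and $\gamma>0$, and take $\pi=1$. There is a sequence of problems satisfying (S), with $\mathcal M$ the projection onto a compact convex set, such that
> $$\mathrm{Opt}_{f^\dagger}=\mathrm{Opt}_{f^*}\asymp n^{-1/2}\qquad\text{and}\qquad\widetilde{\mathrm{Opt}}/\mathrm{Opt}_{f^\dagger}\to1+\gamma\ \text{ in probability}.$$
> For $g=f^\dagger$ and fixed $t,\eta$, the last two terms of (6) are $O(1/n)$.

We next bound the statistic from above. For $L\ge1$, let

$$\mathcal O(L):=\sup_{c\in[1,L]^n}\mathbb E\big\langle c\circ w,\ \mathcal M(f^*+c\circ w)-f^*\big\rangle_n .$$

This is the largest expected optimism when each noise variable is inflated by a factor of at most $L$.

> **Theorem 2 (Reverse bound).** Assume (M) and (S), that $\mathcal M$ is $1$-Lipschitz, and that the noise has finite variances. For $\kappa>0$, put $L=(\rho+1)(1+\kappa)^2-1$. Then
> $$\mathbb E\,\widetilde{\mathrm{Opt}}\le\frac{\mathcal O(L)}{\pi\kappa(\rho-1)}+\frac{(1+\kappa)(\rho+1)}{\pi\kappa}\,\mathbb E\Big[\frac1n\sum_{i\in I}d_i^2\,\mathbf 1\{|d_i|>\kappa|w_i|\}\Big].\tag{7}$$
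> If $\mathcal M$ is the projection onto a closed convex set containing $f^*$, then $\mathcal O(L)\le2L^2\,\mathbb E\,\mathrm{Opt}_{f^*}$.

Both results are proved in Section 4.3. When the noise variables have bounded densities, the last term of (7) is cubic in the errors $d_i$ of the pilot. The accuracy of the pilot thus affects how tight the bound is, but not whether it is valid.

### 3.5 Dependent and asymmetric noise

We now replace (S) by the weaker condition

$$w=a\circ s,\quad\text{where }a\in[0,\infty)^n\text{ and, given }a,\text{ the vector }s\text{ is }K\text{-sub-Gaussian.}\tag{D}$$

The scales $a_i$ are unknown and may be random. The coordinates of $s$ may be dependent and asymmetric. Noise satisfying (S) satisfies (D) with $a=|w|$ and $K=1$. All statements in this subsection are conditional on $a$.

Let $\tilde f$ be *any* pilot, and now put $\tilde w=y-\tilde f$ in every coordinate. Draw an independent $\xi\sim N(0,\mathbf I_n)$, refit twice, and compute

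$$\widetilde{\mathrm{Opt}}^{\pm}:=\big\langle\rho\,\xi\circ\tilde w,\ \mathcal M(y+\rho\,\xi\circ\tilde w)-\mathcal M(y-\rho\,\xi\circ\tilde w)\big\rangle_n.\tag{8}$$

The pilot can affect validity only by making the residuals too small. For $\alpha\in(0,1]$, we measure this by the *residual deficit*

$$\Lambda_n(t):=\sup_{\mathbb P(\mathcal A)\ge e^{-t^2}}\Big\|\big(\alpha a-\mathbb E\big[\,|\tilde w|\wedge a\;\big|\;\mathcal A\big]\big)_+\Big\|_n,$$

where $\mathcal A$ ranges over events determined by the data and the pilot.

> **Theorem 3 (Dependent noise).** There is a universal constant $c_0$ with the following property. Assume (M), (F) and (D), and let $\rho\ge c_0K/\alpha$. For any $t>0$, with probability at least $1-4e^{-t^2}$,
> $$\|\hat f-f^\dagger\|_n^2\le\mathrm{Opt}_{f^\dagger}\le\widetilde{\mathrm{Opt}}^{\pm}+\Big(\frac{c_0K}\alpha\Big)^2\Big\{\frac{\|a\|_\infty^2t^2}n+\Lambda_n^2(t)\Big\}.\tag{9}$$

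In the following cases, the deficit is of the same order as the other term in braces. Call a pilot *cross-fitted* if the indices are split into two fixed folds, and its values on each fold are functions of the responses in the other.

> **Proposition 2.** We have $\Lambda_n(t)\le2\max\{K,1\}\,\|a\|_\infty t/\sqrt n$ in each of these cases.
>
> (a) The $s_i$ are independent, $\mathbb E[|s_i-c|\wedge1]\ge\alpha$ for all $i$ and all $c\in\mathbb R$, and the pilot is cross-fitted.
>
> (b) We have $s\sim N(0,\Sigma)$ with $\mathbf I\preceq\Sigma\preceq K^2\mathbf I$, the pilot is cross-fitted, and $\alpha=1/2$.
>
> (c) The noise is as in (b), $\tilde f=\hat f$, the map $u\mapsto u-\mathcal M(u)$ is $1$-Lipschitz, $\operatorname{Var}(\hat f_i)\le a_i^2/16$ for all $i$, and $\alpha=1/4$.

See Sections 4.4 and 4.5 for the proofs. Case (b) covers every centered Gaussian vector whose correlation matrix has condition number at most $K^2$. The variances are arbitrary and the two folds may be correlated. Case (c) allows ordinary in-sample residuals and places no condition on the bias of $\hat f$.

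The scale $\rho$ must grow linearly in $K$. Let $\mathcal M=\mathbf P$ average over blocks of integer size $K^2$, and take $a=\mathbf 1$, $\Sigma=\mathbf I+(K^2-1)\mathbf P$ and $\tilde f=f^*$. As $n\to\infty$, the law of large numbers gives $\mathrm{Opt}_{f^\dagger}\to1$, while the statistic (8) has a limit of at most $4\rho^2/K^2$.

## 4 Proofs

We write $\mathbb P_{\mathcal A}$ and $\mathbb E_{\mathcal A}$ for probability and expectation given an event $\mathcal A$.

### 4.1 Proof of Theorem 1

We reduce the theorem to a model in which only signs are random. Fix a monotone map $T:\mathbb R^n\to\mathbb R^n$ and vectors $a\in[0,\tau]^n$ and $d\in[-D,D]^n$. Let $s$ be uniform on $\{-1,1\}^n$ and independent of the biased signs $\varepsilon$. In this *reduced model*, set

$$w=a\circ s,\qquad\zeta=\rho\varepsilon-\mathbf 1,\qquad z=w+\zeta\circ(w+d),\qquad W=\langle z-w,\ T(z)-T(w)\rangle.$$

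With $s'=\varepsilon\circ s$ and $w'=a\circ s'$, we also have

$$z=\rho w'+\zeta\circ d.\tag{10}$$

Like $s$, the vector $s'$ is uniform and independent of $\varepsilon$. By Hoeffding's lemma, $\zeta$ is $\rho$-sub-Gaussian.

**Lemma 1.** *Let $V^2=\|T(w)\|^2+\|T(z)-T(w)\|^2$ and $h=\frac{\rho t}{2(\rho-1)}(15\tau+3D)$. For each $\lambda>0$, with probability at least $1-e^{-t^2}$,*

$$\langle w,T(w)\rangle\le\frac W{\rho-1}+\lambda V^2+\frac{h^2}\lambda.\tag{11}$$

We prove this lemma in Section 4.2. Return now to the original problem, and write $w_I$ for $w$ with the coordinates outside $I$ set to zero. Condition on $I$, $|w|$, $w_{I^c}$ and the pilot. By (S), the signs of the noise on $I$ remain independent and uniform. We are then in the reduced model, with noise $w_I$, pilot error $d_I$, and

$$T(x)=\mathcal M(f^*+w_{I^c}+x)-g,\qquad\tau=\|w\|_\infty,\qquad D=\|d_I\|_\infty\le\|w\|_\infty+\|\tilde w\|_\infty.$$

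Here $W=n\pi(\rho-1)\widetilde{\mathrm{Opt}}\ge0$ and $V^2=\|\hat f-g\|^2+\|f^\diamond-\hat f\|^2$. We may assume that $\tau>0$, since otherwise (6) is trivial. Lemma 1 then bounds $\langle w_I,\hat f-g\rangle$.

The set $I$ is independent of $w$, and hence of $\hat f$. Put $h'=\tau t$. Conditionally on $w$, Hoeffding's inequality gives

$$\pi\langle w,\hat f-g\rangle-\langle w_I,\hat f-g\rangle\le\frac{\tau t}{\sqrt2}\|\hat f-g\|\le\lambda'V^2+\frac{h'^2}{\lambda'}\qquad\text{for all }\lambda'>0,$$

with probability at least $1-e^{-t^2}$. Choose $\lambda=\pi\eta h/(h+h')$, which is fixed under the first conditioning, and $\lambda'=\pi\eta h'/(h+h')$. Adding the two bounds gives

$$\pi\langle w,\hat f-g\rangle\le n\pi\,\widetilde{\mathrm{Opt}}+\pi\eta V^2+\frac{(h+h')^2}{\pi\eta}.$$

Since $h+h'\le\pi\sqrt n\,H_n(t)$, division by $n\pi$ proves (6). ∎

### 4.2 Auxiliary lemmas for Theorem 1

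The proof of Lemma 1 uses two facts about conditioning on an event that is not too rare.

**Lemma 2.** *Let $\mathbb P(\mathcal A)\ge e^{-t^2}$. Suppose that $Z$ is $\sigma$-sub-Gaussian given a $\sigma$-field $\mathcal G$, and that $G$ is a bounded $\mathcal G$-measurable vector. Then*

$$|\mathbb E_{\mathcal A}\langle Z,G\rangle|\le\sqrt2\,\sigma t\,(\mathbb E_{\mathcal A}\|G\|^2)^{1/2}.$$

*Proof.* For real $\lambda$, the variable $J=\lambda\langle Z,G\rangle-\lambda^2\sigma^2\|G\|^2/2$ satisfies $\mathbb Ee^J\le1$. By Jensen's inequality, $\mathbb E_{\mathcal A}J\le\log\mathbb E_{\mathcal A}e^J\le t^2$. Now optimize over $\lambda$. ∎

**Lemma 3 (after Marton).** *Let $\mu,\nu$ be laws on $\{-1,1\}^n$ whose densities with respect to the uniform law are at most $e^{t^2}$. There is a coupling $X\sim\mu$, $Y\sim\nu$ such that*

$$\mathbb E\big\|\mathbb E[X-Y\mid X]\big\|^2\le16t^2\qquad\text{and}\qquad\mathbb E\big\|\mathbb E[X-Y\mid Y]\big\|^2\le16t^2.$$

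*Proof.* Take independent variables $U_i$ uniform on $[-1,1]$, and build the vectors one coordinate at a time. Let $p_i$ be the mean under $\mu$ of coordinate $i$, given that the earlier coordinates equal $X_{<i}$. Set $X_i=1$ exactly when $U_i\le p_i$. Define $q_i$ and $Y_i$ in the same way from $\nu$, using the same $U_i$.

Both laws have relative entropy at most $t^2$ with respect to the uniform law. The chain rule and Pinsker's inequality therefore give $\sum_i\mathbb E(p_i^2+q_i^2)\le4t^2$.

The coordinates $X_{>i}$ are functions of $X_{\le i}$ and $U_{>i}$, so $\mathbb E[X_i-Y_i\mid X]=\mathbb E[X_i-Y_i\mid X_{\le i}]$. By Jensen's inequality, the second moment of this variable is at most that of $\Delta_i:=\mathbb E[X_i-Y_i\mid U_{<i},X_i]$.

Fix $U_{<i}$, and suppose that $p_i>q_i$. Then $X_i-Y_i$ equals $2$ with probability $(p_i-q_i)/2$, in which case $X_i=1$, and it is zero otherwise. Hence

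$$\mathbb E[\Delta_i^2\mid U_{<i}]=\frac{2(p_i-q_i)^2}{1+p_i}\le4(p_i^2+q_i^2).$$

The inequality is immediate if $p_i\ge0$. If $p_i<0$, it holds because both $p_i-q_i$ and $(p_i-q_i)/(1+p_i)$ are at most $|q_i|$. The same bound holds for $p_i<q_i$ by a change of sign, and $\Delta_i=0$ if $p_i=q_i$.

Summing over $i$ proves the first claim. The construction is symmetric in $X$ and $Y$, which gives the second. ∎

**Proof of Lemma 1.** We show that every event $\mathcal A$ determined by $(s,\varepsilon)$ with $\mathbb P(\mathcal A)\ge e^{-t^2}$ satisfies

$$\mathbb E_{\mathcal A}\big[(\rho-1)\langle w,T(w)\rangle-W\big]\le\rho t\,(15\tau+3D)\,(\mathbb E_{\mathcal A}V^2)^{1/2}.\tag{12}$$

This suffices. Since $2hx\le\lambda x^2+h^2/\lambda$, inequality (12) shows that (11) holds on average over every such event. The event on which (11) fails must therefore have probability less than $e^{-t^2}$.

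*Step 1: coupling.* Under $\mathbb P_{\mathcal A}$, the laws of $s$ and $s'$ satisfy the hypothesis of Lemma 3. Enlarge the space by a vector $\bar s$ that has the $\mathbb P_{\mathcal A}$-law of $s$, is coupled to $s'$ as in that lemma, and is conditionally independent of $\varepsilon$ given $s'$. Put $\bar w=a\circ\bar s$, and define

$$v_0^2=\mathbb E_{\mathcal A}\|T(w)\|^2=\mathbb E_{\mathcal A}\|T(\bar w)\|^2,\qquad v_1^2=\mathbb E_{\mathcal A}\|T(z)-T(w)\|^2.$$

Then $\mathbb E_{\mathcal A}V^2=v_0^2+v_1^2$ and $\mathbb E_{\mathcal A}\|T(z)\|^2\le(v_0+v_1)^2$.

*Step 2: monotonicity.* We have $\langle z-\bar w,T(\bar w)\rangle\le\langle z-\bar w,T(z)\rangle$. On the left, use (10) to write

$$z-\bar w=(\rho-1)\bar w+\rho(w'-\bar w)+\zeta\circ d.$$

On the right, write $z-\bar w=(z-w)+(w-w')+(w'-\bar w)$. Rearranging gives

$$(\rho-1)\langle\bar w,T(\bar w)\rangle-W\le R_1+R_2+R_3+R_4+R_5,$$

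where

$$
\begin{aligned}
R_1&=\rho\langle\bar w-w',T(\bar w)\rangle, & R_2&=\langle w'-\bar w,T(z)\rangle, & R_3&=-\langle\zeta\circ d,T(\bar w)\rangle,\\
R_4&=\langle\zeta\circ(w+d),T(w)\rangle, & R_5&=\langle w-w',T(z)\rangle.
\end{aligned}
$$

Since $\bar w$ and $w$ have the same law under $\mathbb P_{\mathcal A}$, the left side of (12) is at most $\sum_j\mathbb E_{\mathcal A}R_j$.

*Step 3: the coupling terms.* For $R_1$, condition on $\bar s$. For $R_2$, condition on $(s',\varepsilon)$. This pair determines $z$, and the conditional law of $\bar s$ depends only on $s'$. Lemma 3 and the Cauchy–Schwarz inequality yield

$$\mathbb E_{\mathcal A}R_1\le4\rho\tau t\,v_0,\qquad\mathbb E_{\mathcal A}R_2\le4\tau t\,(v_0+v_1).$$

*Step 4: the multiplier terms.* In $\mathbb E_{\mathcal A}R_3$, we may replace $T(\bar w)$ by $\mathbb E_{\mathcal A}[T(\bar w)\mid s']$. This is a function of $s'$, which we set to zero where it is undefined. Under $\mathbb P$, the vector $\zeta$ is independent of $s'$, and it is also independent of $s$. Applying Lemma 2 with $\mathcal G=\sigma(s')$ and with $\mathcal G=\sigma(s)$ gives

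$$\mathbb E_{\mathcal A}R_3\le\sqrt2\,\rho Dt\,v_0,\qquad\mathbb E_{\mathcal A}R_4\le\sqrt2\,\rho(\tau+D)t\,v_0.$$

*Step 5: the flipped coordinates.* Let $u=(w'-w)/2$, so that $u_i=w_i'\,\mathbf 1\{\varepsilon_i=-1\}$. Let $\mathcal G$ be generated by $\varepsilon$ and by those $s_i'$ for which $\varepsilon_i=1$. Under $\mathbb P$, the vector $u$ is $\tau$-sub-Gaussian given $\mathcal G$. By (10), the vector $z-\rho u$ is $\mathcal G$-measurable.

Take two independent draws $(u^{(1)},z^{(1)})$ and $(u^{(2)},z^{(2)})$ from $\mathbb P_{\mathcal A}(\cdot\mid\mathcal G)$. They satisfy $z^{(1)}-z^{(2)}=\rho(u^{(1)}-u^{(2)})$, so monotonicity gives

$$\langle u^{(1)}-u^{(2)},\ T(z^{(1)})-T(z^{(2)})\rangle\ge0.$$

Taking expectations, $\mathbb E_{\mathcal A}\langle u,T(z)\rangle\ge\mathbb E_{\mathcal A}\langle u,G\rangle$, where $G=\mathbb E_{\mathcal A}[T(z)\mid\mathcal G]$ is again extended by zero. Since $R_5=-2\langle u,T(z)\rangle$, Lemma 2 gives

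$$\mathbb E_{\mathcal A}R_5\le2\sqrt2\,\tau t\,(v_0+v_1).$$

*Step 6: summation.* As $\rho>1$, the five bounds total at most

$$\rho t\Big\{\tau\big[(8+3\sqrt2)v_0+(4+2\sqrt2)v_1\big]+2\sqrt2\,Dv_0\Big\}.$$

Since $(8+3\sqrt2)^2+(4+2\sqrt2)^2<15^2$, the Cauchy–Schwarz inequality gives (12). ∎

### 4.3 Proofs of the tightness results

**Proof of Proposition 1.** Let $n=2k+1$ with $k\ge4$, and let $\mathcal M$ be the projection onto

$$\mathcal C=\big\{(u,v,\lambda)\in\mathbb R^k\times\mathbb R^k\times[0,1]:\ \|u\|\le1-\lambda,\ \|v\|\le\lambda\big\}.$$

The support function of $\mathcal C$ is $\psi(x_1,x_2,x_3)=\max\{\|x_1\|,\ \|x_2\|+x_3\}$. A point $p\in\mathcal C$ is the projection of $x$ exactly when $\langle x-p,p\rangle=\psi(x-p)$.

Take $f^*=(0,0,\sqrt k-1)$ and $w=(s,0,0)$, where $s$ is a vector of fair signs. The criterion gives $f^\dagger=(0,0,1)$ and $\hat f=(s/\sqrt k,0,0)$. Both optimisms therefore equal $\sqrt k/n$.

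Use the pilot $\tilde f=f^*-(0,D\mathbf 1,0)$, where $D\sqrt{\rho^2-1}=(1+\gamma)(\rho-1)$. The first block of $y^\diamond$ has norm $\rho\sqrt k$. Write the second block as $\ell e$ with $\|e\|=1$ and $\ell>0$. By the law of large numbers, $\ell/\sqrt k\to(1+\gamma)(\rho-1)$ in probability.

With probability tending to one, $\ell\ge(\rho-1)\sqrt k+3$, and the criterion then gives $f^\diamond=(0,e,1)$. On this event,

$$\langle y^\diamond-y,\ f^\diamond-\hat f\rangle=\ell-\frac1{\sqrt k}\sum_{i\le k}(\rho\varepsilon_i-1)=\ell+O_P(1).$$

This proves the limit. The last claim holds because $\mathcal C$ has diameter two, and the noise and residuals are bounded uniformly in $k$. ∎

**Proof of Theorem 2.** Condition as in Section 4.1 with $g=f^*$, and work in the reduced model. Split $d=d^{(1)}+d^{(2)}$, where $d^{(1)}$ keeps the coordinates with $|d_i|\le\kappa a_i$. Set

$$p=\zeta\circ(w+d^{(1)}),\qquad e=\zeta\circ d^{(2)},\qquad m=w+(1+\kappa)p.$$

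Then $z=w+p+e$. The vector $w+p=\rho w'+\zeta\circ d^{(1)}$ is independent of the centered vector $e$. As $T$ is $1$-Lipschitz,

$$\mathbb E\langle e,T(z)\rangle=\mathbb E\langle e,\ T(z)-T(w+p)\rangle\le(\rho^2-1)\|d^{(2)}\|^2.\tag{13}$$

We have $|w_i+p_i|\le\{\rho+(\rho+1)\kappa\}a_i$ and $|p_i|\le(\rho+1)(1+\kappa)a_i$, so $|m_i|\le La_i$. Given $(s,\varepsilon)$, we can therefore draw independent variables $Y_i\in\{-La_i,La_i\}$ with means $m_i$. Since $\mathbb Em_i=0$, the vector $Y$ has the law of $Lw$.

The pairs $(z_i,Y_i)$ are independent across $i$, and $z_i$ is centered. Since $Y_i$ is symmetric and takes at most two values, $\mathbb E[z_i\mid Y]=c_iY_i$ for some constant $c_i$. We may take $c_i\ge0$, because

$$\mathbb E[z_iY_i]=\mathbb E[z_im_i]=a_i^2+(1+\kappa)(\rho^2-1)\big(a_i^2+d_id_i^{(1)}\big)\ge0.$$

By monotonicity, the $i$th coordinate $T_i$ is non-decreasing in its $i$th argument, so $\mathbb E[Y_iT_i(Y)]\ge0$. Hence $\mathbb E\langle z,T(Y)\rangle\ge0$. Using monotonicity again,

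$$\mathbb E\langle m-z,T(z)\rangle=\mathbb E\langle Y-z,T(z)\rangle\le\mathbb E\langle Y-z,T(Y)\rangle\le\mathbb E\langle Y,T(Y)\rangle.$$

Now $m-z=\kappa(z-w)-(1+\kappa)e$. Also $\mathbb EW=\mathbb E\langle z-w,T(z)\rangle$, because $\mathbb E[z\mid w]=w$. With (13), this gives

$$\kappa\,\mathbb EW\le\mathbb E\langle Lw,T(Lw)\rangle+(1+\kappa)(\rho^2-1)\|d^{(2)}\|^2.$$

Return to the original problem and average over everything except $I$. Let $c$ equal $L$ on $I$ and $1$ elsewhere. The first term on the right becomes $\sum_{i\in I}\mathbb E[c_iw_i\,\mathcal M_i(f^*+c\circ w)]$. The corresponding terms for $i\notin I$ are non-negative, so this sum is at most $n\,\mathcal O(L)$. Averaging over $I$ and dividing by $n\pi\kappa(\rho-1)$ proves (7).

For the last claim, let $\mathcal C$ be the constraint set, and define

$$q(x)=\langle x,\ \mathcal M(f^*+x)-f^*\rangle,\qquad\phi(x)=\max_{b\in\mathcal C-f^*}\big\{\langle x,b\rangle-\tfrac12\|b\|^2\big\}.$$

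The maximizer is $\mathcal M(f^*+x)-f^*$. Convex projections satisfy (F), so $q/2\le\phi\le q$. Since $\mathcal C-f^*$ is convex and contains zero, $\phi(Lx)\le L^2\phi(x)$.

The function $c\mapsto\mathbb E\phi(c\circ w)$ is convex and invariant under sign changes of the coordinates. Its maximum over $[-L,L]^n$ is therefore $\mathbb E\phi(Lw)$. It follows that $\mathbb Eq(c\circ w)\le2\,\mathbb E\phi(Lw)\le2L^2\,\mathbb Eq(w)$. ∎

### 4.4 Proof of Theorem 3

For a center $c\in\mathbb R^n$, define

$$Q_c(x):=\langle x,\ \mathcal M(c+x)-\mathcal M(c-x)\rangle.$$

Under (M), this function is even, non-negative, and non-decreasing along rays from the origin. Note that $n\,\widetilde{\mathrm{Opt}}^\pm=Q_y(\rho\,\xi\circ\tilde w)$.

The function $Q_c$ need not be convex. The next two lemmas show that, up to dilations, it obeys Jensen's inequality and its center can be moved. They are proved in Section 4.5.

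**Lemma 4 (Approximate Jensen inequality).** *Under (M), every finitely supported random vector $X$ satisfies $Q_c(\mathbb EX/3)\le\frac23\,\mathbb EQ_c(X)$.*

**Lemma 5 (Change of center).** *Under (M), $Q_c(u)\le Q_{c+w}(4u)+\frac12Q_c(2w)$ for all $c,u,w\in\mathbb R^n$.*

We also use three classical results, in which $\xi\sim N(0,\mathbf I_n)$.

- *Anderson's inequality* [And55]. Adding an independent vector to a centered Gaussian vector cannot increase the probability of a closed symmetric convex set.
- *Gaussian concentration* [BLM13, Section 5.4]. If $F$ is $\ell$-Lipschitz, then $F(\xi)-\mathbb EF(\xi)$ is $\ell$-sub-Gaussian.
- *Sub-Gaussian comparison* [Tal14, Chapter 2; Ver18, Sections 8.5–8.6]. There is a universal constant $C_0$ such that, if $s$ is $K$-sub-Gaussian and $F$ is an $\ell$-Lipschitz seminorm, then $F(s)\le C_0K\{\mathbb EF(\xi)+\ell t\}$ with probability at least $1-2e^{-t^2}$.

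Take $c_0=250C_0$. The statistic (8) is non-decreasing in $\rho$, so we may assume that $\rho=c_0K/\alpha$. We may also assume that $a\ne0$ and that $\delta:=e^{-t^2}<1/4$. Set

$$Q=Q_{f^*},\qquad\gamma=\rho/4,\qquad u=\gamma\,\xi\circ\tilde w,\qquad R=\gamma\big\{\|a\|_\infty t+\sqrt n\,\Lambda_n(t)\big\}.$$

*Step 1: a seminorm.* Let $\mu$ be a $2\delta$-quantile of $Q(u)$, so that

$$\mathbb P[Q(u)<\mu]\le2\delta\le\mathbb P[Q(u)\le\mu].$$

Let $\mathcal K$ be the convex hull of $\{Q\le\mu\}$, and let $N$ be the Minkowski functional of $\mathcal K+\{e:\|e\|\le R\}$. Then $N$ is a seminorm, and $N(x)\le\|x\|/R$.

Define $\Gamma(b)=\mathbb E_\xi N(\gamma\,\xi\circ b)$. This seminorm is invariant under sign changes of the coordinates, and is therefore non-decreasing in each $|b_i|$. It satisfies $\Gamma(b)\le\gamma\|b\|/R$.

*Step 2: from the residuals to the scales.* Let $\mathcal A$ be the event that $\mathbb P_\xi[N(u)\le1]\ge\delta$. Since $Q(u)\le\mu$ implies $N(u)\le1$, we have $2\delta\le\mathbb P(\mathcal A)+\delta$. Thus $\mathbb P(\mathcal A)\ge\delta$.

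Put $v=|\tilde w|\wedge a$. On $\mathcal A$, Anderson's inequality gives $\mathbb P_\xi[N(\gamma\,\xi\circ v)\le1]\ge\delta$. The map $\xi\mapsto N(\gamma\,\xi\circ v)$ is $(1/t)$-Lipschitz. Gaussian concentration therefore forces $\Gamma(v)\le1+\sqrt2$ on $\mathcal A$. By Jensen's inequality and the definition of the deficit,

$$\alpha\,\Gamma(a)\le\Gamma(\mathbb E_{\mathcal A}v)+\Gamma\big((\alpha a-\mathbb E_{\mathcal A}v)_+\big)\le1+\sqrt2+\frac{\gamma\sqrt n\,\Lambda_n(t)}R\le4.$$

*Step 3: from the scales to the noise.* Apply the comparison theorem to the $(1/t)$-Lipschitz seminorm $x\mapsto N(\gamma\,a\circ x)$. With probability at least $1-2\delta$,

$$N(\gamma w)\le C_0K(4/\alpha+1)<\gamma/12.$$

On this event, $12w=x+e$ with $x\in\mathcal K$ and $\|e\|\le R$. Condition (F) gives $\|\mathcal M(f^*\pm e)-f^\dagger\|\le\|e\|$, so $Q(e)\le2R^2$.

The vector $6w$ is thus the mean of a finitely supported law with mass one half on $\{Q\le\mu\}$ and mass one half at $e$. Lemma 4 yields

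$$Q(2w)\le\tfrac13\mu+\tfrac23R^2.\tag{14}$$

*Step 4: moving the center to $y$.* With probability at least $1-2\delta$, we have $\mu\le Q(u)$. Lemma 5 then gives $\mu\le Q_y(4u)+\frac12Q(2w)$. Substituting into (14) and rearranging,

$$Q(2w)\le\tfrac25Q_y(4u)+\tfrac45R^2\qquad\text{with probability at least }1-4\delta.$$

Monotonicity along the line through $f^*$ in direction $w$ gives $n\,\mathrm{Opt}_{f^\dagger}\le\frac12Q(2w)$. Moreover, $Q_y(4u)=n\,\widetilde{\mathrm{Opt}}^\pm\ge0$, and $R^2\le\rho^2\{\|a\|_\infty^2t^2+n\Lambda_n^2(t)\}$. This proves the second inequality in (9). The first is condition (F). ∎

### 4.5 Auxiliary results for Theorem 3

**Proof of Lemma 4.** The map $B(x)=\mathcal M(c+x)-\mathcal M(c-x)$ is odd and monotone, and $Q_c(x)=\langle x,B(x)\rangle$. Let $\bar x=\mathbb EX$, and let $X'$ be an independent copy of $X$. We first compare $X$ with $-X'$, a familiar step in the study of odd nonlinear maps [BBR78]:

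$$0\le\mathbb E\langle X+X',\ B(X)+B(X')\rangle=2\,\mathbb EQ_c(X)+2\langle\bar x,\mathbb EB(X)\rangle.$$

We then compare $X$ with $\bar x/3$:

$$0\le\mathbb E\langle X-\bar x/3,\ B(X)-B(\bar x/3)\rangle=\mathbb EQ_c(X)-\tfrac13\langle\bar x,\mathbb EB(X)\rangle-2Q_c(\bar x/3).$$

Adding one sixth of the first inequality to the second proves the claim. ∎

**Proof of Lemma 5.** Put $T(x)=\mathcal M(c+x)$, $p_\pm=T(\pm u)$ and $q_\pm=T(w\pm4u)$. Define

$$P=\langle u,\ p_+-p_-\rangle=Q_c(u),\qquad P'=\langle u,\ q_+-q_-\rangle=\tfrac14Q_{c+w}(4u)\ge0.$$

Apply monotonicity to the pairs $(w\pm4u,\pm u)$, then to $(2w,w\pm4u)$, and then to $(\pm u,-w)$. In each case, add the inequalities for the two signs. This gives

$$
\begin{aligned}
3P&\le3P'+\langle w,\ q_++q_-\rangle-\langle w,\ p_++p_-\rangle,\\
\langle w,\ q_++q_-\rangle&\le4P'+2\langle w,T(2w)\rangle,\\
-\langle w,\ p_++p_-\rangle&\le P-2\langle w,T(-w)\rangle.
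\end{aligned}
$$

Monotonicity also gives $\langle w,T(-w)\rangle\ge\langle w,T(-2w)\rangle$. Combining these bounds, $2P\le7P'+Q_c(2w)$, which implies the claim. ∎

**Proof of Proposition 2.** Let $v=|\tilde w|\wedge a$ and $\mathbb P(\mathcal A)\ge e^{-t^2}$. If a random vector $m$ satisfies $m\ge\alpha a$ coordinatewise, then

$$\|(\alpha a-\mathbb E_{\mathcal A}v)_+\|\le\|\mathbb E_{\mathcal A}(v-m)\|.$$

Lemma 2 with a constant unit vector $G$ shows that $\|\mathbb E_{\mathcal A}Z\|\le\sqrt2\,\sigma t$ for every $\sigma$-sub-Gaussian $Z$. It remains to choose $m$ in each case.

(a) On each fold, let $m$ be the conditional mean of $v$ given the other fold. The hypothesis gives $m\ge\alpha a$. Under this conditioning, the $v_i$ in the fold are independent and lie in $[0,a_i]$. The restriction of $v-m$ to the fold is therefore $(\|a\|_\infty/2)$-sub-Gaussian. Combining the two folds gives $\|\mathbb E_{\mathcal A}(v-m)\|\le\|a\|_\infty t$.

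(b) Define $m$ in the same way. Given the other fold, the restriction of $s$ to a fold $J$ is Gaussian with covariance $((\Sigma^{-1})_{JJ})^{-1}$, which lies between $\mathbf I$ and $K^2\mathbf I$. A Gaussian variable $Z$ with variance at least one has density at most $0.4$. Whatever its mean,

$$\mathbb E[|Z|\wedge1]=\int_0^1\mathbb P(|Z|>x)\,dx\ge\int_0^1(1-0.8x)\,dx\ge\tfrac12.\tag{15}$$

Hence $m\ge a/2$. Conditionally, $v_J$ is a $K\|a\|_\infty$-Lipschitz function of a standard Gaussian vector, so $(v-m)_J$ is $K\|a\|_\infty$-sub-Gaussian. Combining the two folds gives $\|\mathbb E_{\mathcal A}(v-m)\|\le2K\|a\|_\infty t$.

(c) Take $m=\mathbb Ev$. By (15) and the variance condition,

$$m_i\ge\mathbb E\big[|y_i-\mathbb E\hat f_i|\wedge a_i\big]-\mathbb E|\hat f_i-\mathbb E\hat f_i|\ge a_i/4.$$

The whole vector $v$ is now a $K\|a\|_\infty$-Lipschitz function of a standard Gaussian vector. Therefore $\|\mathbb E_{\mathcal A}(v-m)\|\le\sqrt2\,K\|a\|_\infty t$. ∎

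## 5 Discussion

Monotonicity is enough for wild refitting to bound the realized optimism. Biased signs turn the error of a held-out pilot into added noise, and the coupling argument replaces the localized empirical process. Lemma 4 carries comparison theorems for convex functions over to monotone maps, which is what permits dependent noise.

The results have three limitations. Theorem 1 is conservative by the factor $\rho+1$ for linear smoothers, even with an exact pilot, and Proposition 1 shows that removing this factor would require a different statistic. We have not evaluated the constant $c_0$, so Theorem 3 determines the noise scale only up to a universal factor. Finally, we treat only squared loss and fixed design; combining our arguments with the extensions in [HS25a, HS25b, HS26] remains open.
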